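# MULTIPLICATIVE PARAMETERS AND THE COST OF THE BEST DIAGONAL SCALING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\kappa_*$ be the condition number of a smooth, uniformly convex function of $n$ variables under its best diagonal scaling. We study the cost of minimization when this scaling is unknown. For a quadratic function with known crude spectral bounds, a randomized update with one multiplicative parameter per coordinate finds a nearly optimal scaling. It uses $\sqrt{\kappa_*}$ gradient evaluations up to logarithmic factors, whereas the best earlier bound known to us is $\kappa_*^{3/2}$. For general functions, a deterministic method driven by Taylor's formula reaches relative accuracy $\varepsilon$ in $O(\sqrt{\kappa_*}\,(n\ln 2\kappa_*+\ln(1/\varepsilon)))$ evaluations. The quadratic bound does not extend to general functions with Lipschitz gradient: in dimension polynomial in $\kappa_*$, every method, even a randomized one, may need $\Omega(\kappa_*^{3/4})$ evaluations to halve the error.

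## 1 Introduction

The subject of this paper is the unconstrained problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is differentiable. We write $g=\nabla f$, $f^*=\min f$ and $\|s\|_D^2=s^TDs$. The ratio of the extreme eigenvalues of a positive definite matrix $A$ is $\operatorname{cond}(A)$. Twice the remainder in Taylor's formula is denoted by

$$R(x,s)=2\,[f(x+s)-f(x)-g(x)^Ts].$$

Throughout, there are constants $0<m\le M$ such that

$$m\|s\|^2\le R(x,s)\le M\|s\|^2\quad\text{for all }x,s, \tag{1.2}$$

and $\kappa=M/m$. An evaluation returns $f(x)$ and $g(x)$. Arithmetic is exact.

Stanimirović, Miladinović and Djordjević [21] proposed to replace the Hessian in Newton's method by a diagonal matrix $D_k$:

$$x_{k+1}=x_k-t_kD_k^{-1}g(x_k).$$

They took $D_k=\gamma_kI$, with the multiplicative parameter $\gamma_{k+1}=R(x_k,s_k)/\|s_k\|^2$, $s_k=x_{k+1}-x_k$, and proved linear convergence. One parameter cannot change the condition number, but $n$ parameters can. Let $\kappa_*=\kappa_*(f)$ be the least $K$ for which some diagonal $D\succ0$ satisfies

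$$K^{-1}\|s\|_D^2\le R(x,s)\le\|s\|_D^2\quad\text{for all }x,s. \tag{1.3}$$

For a quadratic with Hessian $H$ this is $\kappa_*(H)=\min_D\operatorname{cond}(D^{-1/2}HD^{-1/2})$. Always $\kappa_*\le\kappa$, and the gap can be arbitrarily large.

If the best $D$ is given, Nesterov's method [16] reaches the relative accuracy

$$f(x)-f^*\le\varepsilon\,(f(x_0)-f^*) \tag{1.4}$$

in $O(\sqrt{\kappa_*}\ln(1/\varepsilon))$ evaluations. We ask what it costs to learn the diagonal instead, and prove three results.

1. For quadratics, with $m$ and $M$ known, it costs only logarithmic factors in $n$, $\kappa$ and the inverse failure probability (Theorem 4.1 and Corollary 4.1).
2. For every $f$ satisfying (1.2), with no constants known, the extra cost is at most $O(n\sqrt{\kappa_*}\ln2\kappa_*)$, independently of $\varepsilon$ (Theorem 4.2).
3. For general $f$ in high dimension, the extra cost can be a power of $\kappa_*$, whatever method is used (Theorem 5.1).

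Section 2 discusses earlier work and the main ideas. The two algorithms are stated in Section 3 and analysed in Section 4. The lower bound is proved in Section 5.

## 2 Motivation

Scalar step size rules have worst-case rates governed by $\kappa$; see [25] for the Barzilai–Borwein method. Diagonal updates based on one scalar curvature equation go back to [8, 26]. Guarantees in terms of $\kappa_*$ are more recent.

*Quadratic functions.* Scaling by the diagonal of $H$ gives a condition number of at most $n\kappa_*$ [22] and at most $\kappa_*^2$, and the second bound is sharp in order [11]. Conjugate gradients with this scaling therefore need $O(\kappa_*\ln(1/\varepsilon))$ steps. The best scaling can be computed by semidefinite programming [18].

Jambulapati et al. [11, 12] find a nearly optimal scaling with $\kappa_*^{3/2}$ matrix–vector products, up to logarithms. This exceeds the cost of the solve that the scaling is meant to accelerate. They showed that a nearly optimal running time would follow from a sufficiently general solver for mixed packing and covering semidefinite programs. Theorem 4.1 attains the exponent $1/2$ without such a solver.

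*General functions.* Multidimensional backtracking [14] needs $O(\sqrt n\,\kappa_*\ln(1/\varepsilon)+n\ln\kappa)$ evaluations. Online scaling [9] attains $O(\kappa_*\ln(1/\varepsilon))$ asymptotically as $\varepsilon\to0$. We know of no earlier method with leading term $\sqrt{\kappa_*}\ln(1/\varepsilon)$, and of no lower bound above $\sqrt{\kappa_*}$.

Our idea for quadratics is the following. Let $A$ be the currently scaled Hessian and $p$ a large even integer. The entry $(A^p)_{ii}$ measures how much coordinate $i$ takes part in the largest eigenvalues, and $(A^{-p})_{ii}$ does the same for the smallest. We multiply the $i$-th diagonal entry of $D$ by

$$\theta_i=\big((A^p)_{ii}/(A^{-p})_{ii}\big)^{1/(2p)}. \tag{2.1}$$

Either this reduces a smoothed condition number, or the scaling is already nearly optimal.

Rule (2.1) is in the spirit of Osborne's balancing [17], and convexity in the logarithm of a scaling appears in [20]. Random probes are used for equilibration in [4]. The homotopy through $H+\tau I$, which keeps all intermediate problems well conditioned, is taken from [11, 12].

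For general functions we keep the principle of [21] and correct the diagonal from Taylor remainders alone. Here we borrow the potential function of Byrd and Nocedal [6]. We also borrow the idea of running a method until it exposes a violated curvature assumption [7, 13].

## 3 Diagonal scaling methods

The first algorithm accesses $H$ only through products $Hv$. For a quadratic, $Hv=g(x_0+v)-g(x_0)$.

**Algorithm 3.1** Multiplicative diagonal scaling.

**Require:** Products with a symmetric $H$; numbers $m,M$ with $0\prec mI\preceq H\preceq MI$; $\eta\in(0,1]$ and $\delta\in(0,1)$.

1. Set
$$p=2\Big\lceil\frac{4\ln 2n}{\eta}\Big\rceil,\qquad \xi=\frac{\eta}{16(1+\ln\kappa)},\qquad h=\frac{\xi^2}{p},$$
$$N=\Big\lceil\frac1h\ln\frac{16\kappa}{\eta^2}\Big\rceil,\qquad n_0=\Big\lceil\frac{128}{\xi^2}\ln\frac{4nN}{\delta}\Big\rceil.$$
Set $\tau_0=4M/\eta$, $D_0=\tau_0I$, $\Lambda_0=2$ and $k=0$.
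2. Let $A_k=D_k^{-1/2}(H+\tau_kI)D_k^{-1/2}$. Let $q(A_k)$ be the approximation of $A_k^{-1}$ given by $r_k=\lceil\frac12\Lambda_k\ln(8p/\xi)\rceil$ steps of the Chebyshev iteration for $[\Lambda_k^{-1},\Lambda_k]$, started from zero.
3. Draw independent standard Gaussian vectors $w_1,\dots,w_{n_0}$, one at a time, and accumulate
$$\hat u_i=\frac1{n_0}\sum_j\big(A_k^{p/2}w_j\big)_i^2,\qquad \hat v_i=\frac1{n_0}\sum_j\big(q(A_k)^{p/2}w_j\big)_i^2.$$
4. Set $\theta_i=(\hat u_i/\hat v_i)^{1/(2p)}$ and
$$D_{k+1}=\operatorname{diag}(\theta)D_k,\qquad \Lambda_{k+1}=2\Big(\sum_i\sqrt{\hat u_i\hat v_i}\Big)^{1/p},\qquad \tau_{k+1}=e^{-h}\tau_k.$$
5. Set $k:=k+1$. If $k<N$, go to Step 2. Otherwise return $D_N$.

The second algorithm applies to every $f$. It keeps a diagonal matrix $B$ and a guess $K$ for $\kappa_*$. Step 3 is Nesterov's method in the form of [2], and $e_i$ is the $i$-th coordinate vector.

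**Algorithm 3.2** Accelerated gradient method with Taylor corrections.

**Require:** The function $f$ and an initial point $x_0$.

1. Compute $J=\operatorname{diag}(R(x_0,e_1),\dots,R(x_0,e_n))$. Set $x=x_0$ and $K=2$.
2. (New stage) Set $B=KJ$, $c=0$ and $T=\lceil26\sqrt K\rceil$.
3. (New cycle) Set $y_1=z_0=x$ and $t_1=1$. For $j=1,\dots,T$, compute $s=-\frac12B^{-1}g(y_j)$. If $R(y_j,s)>2\|s\|_B^2$, set $\nu=-\frac12$ and go to Step 5. Otherwise set
$$z_j=y_j+s,\qquad t_{j+1}=\frac{1+\sqrt{1+4t_j^2}}2,\qquad y_{j+1}=z_j+\frac{t_j-1}{t_{j+1}}(z_j-z_{j-1}).$$
4. Let $z$ be whichever of $z_1,z_T$ has the smaller function value, and put $s=z-x$. Let $x^+$ be whichever of $z$, $x+s/2$ has the smaller value, and put $\Delta=f(x)-f(x^+)$. If $\|s\|_B^2>16K\Delta$, set $\nu=1$ and go to Step 5. Otherwise the cycle is *successful*: set $x:=x^+$ and go to Step 3.
5. (Correction) For all $i$ simultaneously, set
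$$B_{ii}:=\frac{B_{ii}}{1+\nu B_{ii}s_i^2/\|s\|_B^2}.$$
Set $c:=c+1$. If $c>6n\ln K$, set $K:=2K$ and go to Step 2. Otherwise go to Step 3.

Both algorithms store $O(n)$ numbers and use $O(n)$ further operations per product or evaluation.

## 4 Convergence of the algorithms

We use the following known facts.

**Proposition 4.1.** *Let $A,B$ be positive definite.*

1) *For $p\ge1$, $\operatorname{tr}(B^{1/2}AB^{1/2})^p\le\operatorname{tr}(B^pA^p)$ (the Araki–Lieb–Thirring inequality [1]).*

2) *If $A\preceq B$, then $\ln A\preceq\ln B$ [3].*

3) *The polynomial $q$ of $r$ Chebyshev steps for $[\Lambda^{-1},\Lambda]$ satisfies $|1-\lambda q(\lambda)|\le2e^{-2r/\Lambda}$ on this interval. Applying $q(A)$ takes at most $r$ products with $A$ [19].*

4) *If $X$ is $\chi^2$-distributed with $n_0$ degrees of freedom and $0<t<1$, then $\Pr(|X/n_0-1|\ge t)\le2e^{-n_0t^2/8}$ [23].*

For $A\succ0$ put $u_i=(A^p)_{ii}$, $v_i=(A^{-p})_{ii}$, and

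$$\pi_i^+=\frac{u_i}{\operatorname{tr}A^p},\qquad \pi_i^-=\frac{v_i}{\operatorname{tr}A^{-p}},\qquad V(A)=\frac12\sum_i|\pi_i^+-\pi_i^-|.$$

The smoothed logarithm of the condition number is

$$\Phi(A)=\frac1p\ln\big(\operatorname{tr}A^p\cdot\operatorname{tr}A^{-p}\big).$$

It satisfies $\ln\operatorname{cond}(A)\le\Phi(A)\le\ln\operatorname{cond}(A)+2p^{-1}\ln n$.

**Lemma 4.1.** *Suppose that all ratios $\hat u_i/u_i$ and $\hat v_i/v_i$ lie in $[e^{-\xi},e^\xi]$. Let $\Theta=\operatorname{diag}\big((\hat u_i/\hat v_i)^{1/(2p)}\big)$, $A_+=\Theta^{-1/2}A\Theta^{-1/2}$ and $\hat Z=\sum_i\sqrt{\hat u_i\hat v_i}$. Then*

$$\Phi(A_+)\le\Phi(A)-\frac{V(A)^2-\xi^2}{p},\qquad \operatorname{tr}A_+^{\pm p}\le e^\xi\hat Z,\qquad \hat Z\le e^{\xi+p\Phi(A)/2}.$$

*Proof.* Apply Proposition 4.1, 1) to $A_+$ and to $A_+^{-1}=\Theta^{1/2}A^{-1}\Theta^{1/2}$. This gives

$$\operatorname{tr}A_+^p\le\sum_iu_i\sqrt{\hat v_i/\hat u_i},\qquad \operatorname{tr}A_+^{-p}\le\sum_iv_i\sqrt{\hat u_i/\hat v_i}. \tag{4.1}$$

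Both sums are at most $e^\xi\hat Z$. They can also be written as $\sum_i\sqrt{u_iv_i}\,e^{\pm\epsilon_i}$ with $|\epsilon_i|\le\xi$. By the arithmetic–geometric mean inequality, their product is at most $Z^2\cosh^2\xi\le Z^2e^{\xi^2}$, where

$$Z=\sum_i\sqrt{u_iv_i}=\beta\,e^{p\Phi(A)/2},\qquad \beta=\sum_i\sqrt{\pi_i^+\pi_i^-}\le1.$$

Factor $\pi_i^+-\pi_i^-$ as a difference of squares and apply the Cauchy–Schwarz inequality. We get $V^2\le\frac14(2-2\beta)(2+2\beta)$, so $\beta^2\le1-V^2\le e^{-V^2}$. This proves the first claim. The last follows from $\hat Z\le e^\xi Z$. □

**Lemma 4.2.** *If $K\ge\kappa_*(A)$, then*

$$\Phi(A)\le\ln K+\frac{2\ln n}{p}+V(A)\,\big(\ln K+\Phi(A)\big).$$

*Proof.* Choose a diagonal $E\succ0$ with $E\preceq A\preceq KE$. By Proposition 4.1, 2),

$$\ln E\preceq\ln A\preceq\ln E+(\ln K)I.$$

The matrices $P_\pm=A^{\pm p}/\operatorname{tr}A^{\pm p}$ are positive definite, with trace one and diagonals $\pi^\pm$. Hence

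$$\operatorname{tr}\big((P_+-P_-)\ln A\big)\le\ln K+\sum_i(\pi_i^+-\pi_i^-)\ln E_{ii}. \tag{4.2}$$

Since $A_{ii}/K\le E_{ii}\le A_{ii}$, the numbers $\ln E_{ii}$ lie in an interval of length at most $\ln K+\Phi(A)$. So the last sum is at most $V(A)(\ln K+\Phi(A))$.

The entropy of the eigenvalues of $P_\pm$ is at most $\ln n$, that is,

$$\ln\operatorname{tr}A^{\pm p}\mp p\operatorname{tr}(P_\pm\ln A)\le\ln n.$$

Adding these two inequalities shows that the left side of (4.2) is at least $\Phi(A)-2p^{-1}\ln n$. □

**Theorem 4.1.** *Let $\kappa_*=\kappa_*(H)$ and $\ell=1+\ln\frac{n\kappa}{\eta\delta}$. With probability at least $1-\delta$, Algorithm 3.1 uses*

$$O\big(\sqrt{\kappa_*}\;\ell^9\eta^{-6}\big)$$

*products with $H$ and returns a diagonal matrix $D$ with $\operatorname{cond}(D^{-1/2}HD^{-1/2})\le e^\eta\kappa_*$. The implied constant is absolute.*

*Proof.* If $E\preceq H\preceq\kappa_*E$, then $E+\tau I\preceq H+\tau I\preceq\kappa_*(E+\tau I)$. Therefore $\kappa_*(A_k)\le\kappa_*$ for every $k$. Also $2p^{-1}\ln n\le\eta/4$. We show by induction that, outside an event of probability $k\delta/N$,

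$$\operatorname{spec}A_k\subset[\Lambda_k^{-1},\Lambda_k],\qquad \Lambda_k\le4\sqrt{\kappa_*},\qquad \Phi(A_k)\le\ln\kappa_*+\tfrac34\eta. \tag{4.3}$$

This holds for $k=0$, because $\operatorname{spec}A_0\subset[1,1+\eta/4]$. Assume that it holds for $k$.

*The estimates are accurate.* By Proposition 4.1, 3), $|1-\lambda q(\lambda)|\le\xi/(4p)$ on the spectrum. Hence

$$e^{-\xi/2}A_k^{-p}\preceq q(A_k)^p\preceq e^{\xi/2}A_k^{-p}.$$

Given the past, each of $n_0\hat u_i/(A_k^p)_{ii}$ and $n_0\hat v_i/(q(A_k)^p)_{ii}$ is $\chi^2$-distributed with $n_0$ degrees of freedom. Apply Proposition 4.1, 4) with $t=\xi/4$ to these $2n$ variables. The hypothesis of Lemma 4.1 then holds, except with probability $4ne^{-n_0\xi^2/128}\le\delta/N$.

*The potential stays small.* Let $A_+$ be as in Lemma 4.1 with $A=A_k$. Reducing the shift gives $e^{-h}A_+\preceq A_{k+1}\preceq A_+$, and the ordered eigenvalues obey the same inequalities. Thus

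$$\Phi(A_{k+1})\le\Phi(A_+)+h\le\Phi(A_k)-\frac{V(A_k)^2-2\xi^2}{p}. \tag{4.4}$$

If $\Phi(A_k)\le\ln\kappa_*+\eta/2$, the last claim of (4.3) follows from $2\xi^2/p\le\eta/4$. Otherwise Lemma 4.2 gives

$$V(A_k)\ge\frac{\eta/4}{\ln\kappa_*+\Phi(A_k)}\ge\frac{\eta}{8(1+\ln\kappa)}=2\xi,$$

and (4.4) yields $\Phi(A_{k+1})\le\Phi(A_k)$.

*The spectral interval is valid.* By Lemma 4.1, the norms of $A_{k+1}$ and $A_{k+1}^{-1}$ are at most $e^{h+\xi/p}\hat Z^{1/p}\le\Lambda_{k+1}$. Moreover $\Lambda_{k+1}\le2e^{\xi/p+\Phi(A_k)/2}\le4\sqrt{\kappa_*}$. The induction is complete.

At the end $\tau_N\le\eta m/4$, so $H\preceq H+\tau_NI\preceq e^{\eta/4}H$. Together with (4.3), this bounds the condition number by $e^\eta\kappa_*$.

Iteration $k$ uses at most $\frac12n_0p(1+r_k)$ products. Finally, $N=O(\ell^4\eta^{-3})$, $n_0=O(\ell^3\eta^{-2})$, $p=O(\ell/\eta)$ and $r_k=O(\sqrt{\kappa_*}\,\ell)$. □

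Taking $\eta=1$ and running conjugate gradients with the preconditioner $D$ gives the next result.

**Corollary 4.1.** *If $f$ is quadratic and $m,M$ are known, then with probability at least $1-\delta$ the accuracy (1.4) is reached in*

$$O\Big(\sqrt{\kappa_*}\,\big[(1+\ln(n\kappa/\delta))^9+\ln(1/\varepsilon)\big]\Big)$$

*evaluations.*

Since $\kappa_*\le\kappa$, the known lower bounds for quadratics show that the exponent $1/2$ cannot be lowered; see [15] for deterministic and [5] for randomized methods. For a twice differentiable $f$, the corollary applies to each Newton system, with Hessian–vector products in place of evaluations.

We turn to Algorithm 3.2. Part a) of the next lemma is the standard estimate of [2], written for an arbitrary comparison point.

**Lemma 4.3.** *a) A successful cycle from $x$ to $x^+$ satisfies $\Delta\ge\frac14\|g(x)\|_{B^{-1}}^2$ and*

$$f(x^+)\le f(w)+\frac{\|w-x\|_B^2}{160K}\quad\text{for all }w. \tag{4.5}$$

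*b) If the next successful cycle belongs to the same stage, follows $c'$ corrections and has decrease $\Delta'$, then $\Delta'\le2^{c'}\Delta/4$.*

*Proof.* a) The test in Step 3 gives $f(z_1)\le f(x)-\frac14\|g(x)\|_{B^{-1}}^2$. Together with convexity, it also gives

$$f(z_j)\le f(w')+\|y_j-w'\|_B^2-\|z_j-w'\|_B^2\quad\text{for all }w'.$$

Take $w'=(1-t_j^{-1})z_{j-1}+t_j^{-1}w$, use convexity, and multiply by $t_j^2$. The resulting inequalities telescope, because $t_{j+1}^2-t_{j+1}=t_j^2$ and

$$t_{j+1}y_{j+1}-(t_{j+1}-1)z_j=t_jz_j-(t_j-1)z_{j-1}.$$

We obtain $t_T^2(f(z_T)-f(w))\le\|x-w\|_B^2$. Since $t_T\ge T/2$ and $f(x^+)\le f(z_T)$, (4.5) follows.

b) Let the next successful cycle go from $x^+$ to $x^{++}$ with the matrix $B'$, and put $t=2^{-c'}$. A correction changes each entry of $B$ by a factor in $[\frac12,2]$, so $tB\preceq B'$. Success of the two cycles implies

$$\|x^+-x\|_B^2\le16K\Delta,\qquad \|x^{++}-x^+\|_{B'}^2\le16K\Delta'.$$

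For $w=x^++t(x^{++}-x^+)$, convexity and (4.5) give

$$t\Delta'\le f(x^+)-f(w)\le\frac{32K\Delta+32Kt\Delta'}{160K}.$$

Hence $t\Delta'\le\Delta/4$. □

**Theorem 4.2.** *Let $f$ satisfy (1.2) and let $0<\varepsilon<1$. The current point $x$ of Algorithm 3.2 satisfies (1.4) after*

$$O\Big(\sqrt{\kappa_*}\,\big[n\ln(2\kappa_*)+\ln(1/\varepsilon)\big]\Big)$$

*evaluations. The implied constant is absolute.*

*Proof.* Let $D$ attain (1.3) with the constant $\kappa_*$. Then $J\preceq D\preceq\kappa_*J$.

We first show that a stage with $K\ge\kappa_*$ never ends. Consider

$$\psi(B)=\sum_i\Big(\frac{D_{ii}}{B_{ii}}-1-\ln\frac{D_{ii}}{B_{ii}}\Big)\ge0.$$

At the start of the stage $D_{ii}/B_{ii}\in[K^{-1},1]$, so $\psi\le n\ln K$. The numbers $\omega_i=B_{ii}s_i^2/\|s\|_B^2$ sum to one, and $\ln(1+\nu\omega_i)\ge\omega_i\ln(1+\nu)$ by concavity. A correction therefore changes $\psi$ by at most

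$$\nu\,\frac{\|s\|_D^2}{\|s\|_B^2}-\ln(1+\nu). \tag{4.6}$$

If $\nu=-\frac12$, then $\|s\|_D^2\ge R(y_j,s)>2\|s\|_B^2$, and (4.6) is at most $\ln2-1$.

If $\nu=1$, apply (1.3) at $x+s/2$ with the steps $\pm s/2$. Since $f(z)\le f(x)$,

$$\frac{\|s\|_D^2}{4K}\le f(x)+f(z)-2f(x+s/2)\le2\Delta<\frac{\|s\|_B^2}{8K},$$

and (4.6) is at most $\frac12-\ln2$.

In both cases $\psi$ drops by more than $1/6$. So the stage has at most $6n\ln K$ corrections and never ends. In particular, $K\le2\kappa_*$ throughout the run.

Now consider any stage, and put $C=\lfloor6n\ln K\rfloor$. It has at most $C+1$ unsuccessful cycles, and $B\preceq2^CKD$ in every cycle. By (1.3) and Lemma 4.3 a), the starting point of a successful cycle satisfies

$$f(x)-f^*\le\tfrac12\kappa_*\|g(x)\|_{D^{-1}}^2\le2^{C+1}\kappa_*K\Delta.$$

The values $f(x)$ never increase. By Lemma 4.3 b), the $j$-th successful cycle of the stage thus has $\Delta\le2^C4^{1-j}(f(x_0)-f^*)$. Hence, within $O(C+\ln(2\kappa_*/\varepsilon))$ cycles, either the stage ends or (1.4) holds.

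A cycle costs $O(\sqrt K)$ evaluations. Summing over $K=2,4,\dots$ and adding the $n+1$ evaluations of Step 1 completes the proof. □

## 5 Lower bound for general functions

Corollary 4.1 depends on $n$ only through logarithms, while Theorem 4.2 has a term linear in $n$. We now show that the first kind of bound is impossible for general $f$. The point returned by a method counts as one of its queries.

**Theorem 5.1.** *Let $N\ge32$ be an integer and $Q=\lfloor N^2/4\rfloor\lfloor N/32\rfloor$. There is a dimension $n$, bounded by a polynomial in $N$, with the following property. For every possibly randomized method that uses values and gradients, and every $x_0$, there is a function $f$ satisfying (1.2) with*

$$\kappa=1536N^7,\qquad \kappa_*(f)\le384N^4,$$

*such that, with probability at least $1/2$, each of the first $Q$ query points satisfies*

$$f(x)-f^*\ge\tfrac12\,(f(x_0)-f^*).$$

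The function is a smoothed chain of $N^2$ links along hidden random directions, in the tradition of [10, 15, 24]. The new feature is that each link offers $N$ blocks of variables, of which only one is flat. The others contain steep walls, and a query exposes only a few walls on average. Passing a link therefore takes order $N$ queries.

*Proof.* We may assume $x_0=0$. The symbols below are local to this proof.

**Step 1: the construction.** Put

$$T=N^2,\quad \mu=\frac1{64N^4},\quad \mu_0=\frac1{16N},\quad \nu=\mu_0-\mu,\quad a=\frac{N^2}2,\quad L=4N^3.$$

Let $\epsilon=N^{-c}$, where $c$ is a sufficiently large absolute constant, and let $d=\lceil6QTN/\epsilon^2\rceil$. Split $n=TNd$ coordinates into blocks $(j,i)$ of size $d$, where $1\le j\le T$ and $1\le i\le N$. The blocks with the same $j$ form link $j$. Choose independently:

- a uniformly distributed unit vector $e_{ji}$ in each block;
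- weights $w_{ji}=\max\{1,\,2\exp(-E_{ji}/3)\}$, with $E_{ji}$ standard exponential;
- a uniformly distributed index $r_j\in\{1,\dots,N\}$ for each link.

For $x\in\mathbb R^n$ and $\varrho\in\mathbb R$, define

$$y_{ji}=e_{ji}^Tx-\varrho,\qquad \sigma_j=-\sum_iy_{ji}-j(5+2N\varrho).$$

Write $\hat y_j=y_{jr_j}$, $\bar y_j=(y_{ji})_{i\ne r_j}$ and $W_j(z)=\max\{0,\max_{i\ne r_j}w_{ji}z_i\}$. Set

$$b_j=\min_{z,\ \zeta\ge0}\Big\{\frac a2\Big(W_j(z)+\frac{\nu\zeta}a\Big)^2+\frac L2\|z-\bar y_j\|^2+\frac\nu2(\zeta-\hat y_j)^2\Big\}, \tag{5.1}$$

$$F=\min_{t,\,z_1,\dots,z_T}\Big\{\max_j\Big[t_j+\frac a2W_j(z_j)^2\Big]+\frac12\|t-\sigma\|^2+\frac L2\sum_j\|z_j-\bar y_j\|^2\Big\}, \tag{5.2}$$

$$\Psi(x,\varrho)=\frac{\mu_0}2\|x\|^2+\sum_j\Big(b_j-\frac\nu2\hat y_j^2\Big)+F.$$

Finally, let $\varrho(x)=\epsilon\sqrt{1+\|x\|^2}$ and $f(x)=\Psi(x,\varrho(x))$.

**Step 2: the condition numbers.** Both (5.1) and (5.2) are Moreau envelopes, that is, functions $v\mapsto\min_z\{\phi(z)+\frac12\|z-v\|_C^2\}$ with $\phi$ closed and convex. Such a function has gradient $C(v-z)$, where $z$ is the minimizer, and its remainder $R$ lies between $0$ and $\|s\|_C^2$.

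For fixed $\varrho$, it follows that the remainder of $\Psi(\cdot,\varrho)$ lies between two diagonal quadratic forms. Their entries are:

- $\mu$ and $\mu_0+2$ on the blocks $(j,r_j)$;
- $\mu_0$ and $\mu_0+2L+2N$ on the other blocks.

Here we bounded the square of an increment of $\sigma_j$ by $2(\delta\hat y_j)^2+2N\|\delta\bar y_j\|^2$.

Next we substitute $\varrho=\varrho(x)$. The joint gradient of $\Psi$ is $P$-Lipschitz and has norm at most $P$ at the origin, where $P$ is a polynomial in $N$ that does not depend on $d$, $\epsilon$ or the random data. Hence

$$|\partial_\varrho\Psi(x,\varrho(x))|\le3P\sqrt{1+\|x\|^2},\qquad \|\nabla\varrho\|\le\epsilon,\qquad \|\nabla^2\varrho\|\le\frac{\epsilon}{\sqrt{1+\|x\|^2}}.$$

For small $s$, the increment $\nabla f(x+s)-\nabla f(x)$ thus differs from the corresponding increment of $\nabla_x\Psi(\cdot,\varrho(x))$ by at most $7P\epsilon\|s\|$. Choose $c$ so that $7P\epsilon\le\mu/2$. Integrating along segments, we see that the entries above change by at most $\mu/2$.

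So (1.3) holds with $K=384N^4$, where $D$ equals $3$ on the blocks $(j,r_j)$ and $3L$ elsewhere. Also (1.2) holds with $m=\mu/2$ and $M=3L$.

**Step 3: the minimum.** Let $S=32N^2$ and $x=S\sum_je_{jr_j}$. In (5.1) and (5.2) take $z=z_j=\bar y_j\le0$, $\zeta=\hat y_j$ and $t=\sigma$. Since $\nu^2/a\le\mu$ and $\sigma_j\le-S$, we get

$$f^*\le T\mu S^2-S+TS\varrho(x)=-16T+TS\varrho(x)\le-12T$$

for large $c$. At $x=0$ the same choice with $\zeta=0$ gives $f(0)\le0$. It is therefore enough to show that $f(x)\ge-6T$ at the first $Q$ queries.

**Step 4: what a query reveals.** Fix $x$ and a link $j$, and put $\varrho=\varrho(x)$. Define

$$Y=\max\{0,\max_iw_{ji}y_{ji}\},\qquad \mathcal A=\{i:\ y_{ji}>0,\ w_{ji}y_{ji}\ge e^{-1/N}Y\}.$$

Here $i$ runs over all $N$ indices, so $\mathcal A$ does not depend on $r_j$.

The *reduced formula* is obtained from $\Psi$ by omitting the links $l>j$, fixing $\zeta=0$ in $b_j$, and replacing $W_j$ by $W_{\mathcal A}(z)=\max\{0,\max_{i\in\mathcal A}w_{ji}z_i\}$. The terms in $\hat y_j^2$ then cancel, and the variables $z_i$ with $i\notin\mathcal A$ drop out. So the reduced formula involves only the earlier links, the vectors $e_{ji}$, the set $\mathcal A$ and the weights on $\mathcal A$.

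*Claim. If $r_j\notin\mathcal A$ and $|e_{li}^Tx|\le\varrho$ for all $l>j$ and all $i$, then the reduced formula, with $\mathcal A$ held fixed, gives the true value and gradient of $f$ at $x$. Moreover $f(x)\ge-6T$.*

Let $z$ be the part of the minimizer that belongs to link $j$ in either reduced problem, and put $\bar W=W_{\mathcal A}(z)$. The optimality conditions give $z_i=y_{ji}$ for $i\notin\mathcal A$, and

$$0\le y_{ji}-z_i\le\frac aL\,w_{ji}\bar W\quad\text{for } i\in\mathcal A.$$

As $a/L=1/(8N)$ and $w_{ji}\le2$, we obtain $Y\le(1+\frac1{2N})\bar W$. Consequently $w_{ji}y_{ji}\le\bar W$ for every $i\notin\mathcal A$. Since the weights are at least $1$,

$$W_j(z)=\bar W,\qquad \hat y_j\le\bar W,\qquad y_{ji}\le2\bar W\ \text{ for all }i. \tag{5.3}$$

Consider (5.1) with $W_{\mathcal A}$ in place of $W_j$. The derivative in $\zeta$ at $(z,0)$ is $\nu(\bar W-\hat y_j)\ge0$, so $(z,0)$ is optimal. Since $W_j\ge W_{\mathcal A}$, with equality at $z$, this point is also optimal in (5.1) itself.

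For $l>j$ we have $-2\varrho\le y_{li}\le0$. The minimizer in (5.1) is then $(\bar y_l,0)$, so $b_l-\frac\nu2\hat y_l^2$ vanishes together with its gradient.

In the reduced problem (5.2), optimality gives $t_j\ge\sigma_j-1$. By (5.3), the $j$-th term of the maximum is at least

$$-1-2N\bar W+\frac{N^2}4\bar W^2-j(5+2N\varrho)\ \ge\ -5-j(5+2N\varrho). \tag{5.4}$$

Extend the minimizer by $t_l=\sigma_l$ and $z_l=\bar y_l$ for $l>j$. The omitted terms equal $\sigma_l\le2N\varrho-l(5+2N\varrho)$, which does not exceed the right side of (5.4). So the full objective in (5.2) equals the reduced one at this point, and it is at least the reduced one everywhere. The two problems therefore have the same minimizer, and hence the same value and gradient.

Finally, the constraint $\zeta\ge0$ gives

$$b_l-\tfrac\nu2\hat y_l^2\ge-\tfrac\nu2\max\{\hat y_l,0\}^2\ge-\tfrac\nu2(e_{lr_l}^Tx)^2\quad\text{for every }l.$$

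With (5.4), this yields $f(x)\ge\frac\mu2\|x\|^2-5-5T-2NT\varrho\ge-6T$ for large $c$. The claim is proved.

**Step 5: counting queries.** We may assume that the method never stops. Run it against an ideal oracle that works in phases $j=1,\dots,T$. In phase $j$ the oracle computes $\mathcal A$ for the submitted query. If $r_j\notin\mathcal A$, it answers by the reduced formula. Otherwise the phase ends, and the same query is submitted in phase $j+1$.

Put $q=\lfloor N/32\rfloor$, and call a phase *short* if it ends within $q$ submissions. Condition on the random bits of the method, on the earlier links and on the vectors $e_{ji}$. Imagine phase $j$ continued for $q$ submissions without the test $r_j\in\mathcal A$, and let $U$ be the union of the sets $\mathcal A$. This run does not depend on $r_j$, so the phase is short with probability $\mathbb E|U|/N$.

On average $N/8$ of the weights equal $1$. To count the other members of $U$, determine each $\mathcal A$ by lowering a threshold $\lambda$ from $+\infty$ to $e^{-1/N}Y$, and uncover $w_{ji}$ when $\lambda$ reaches $w_{ji}y_{ji}$. All that is known about a covered weight is a lower bound on $E_{ji}$. By lack of memory, it is uncovered with a value above $1$ at a rate of at most $3$ per unit decrease of $\ln\lambda$.

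Almost surely, at most one new weight above $1$ is met at $\lambda=Y$. On average at most $3$ more are met in the remaining interval, which has logarithmic length $1/N$. Thus

$$\mathbb E|U|\le N/8+4q\le N/4.$$

The expected number of short phases is therefore at most $T/4$. By Markov's inequality, with probability at least $2/3$ fewer than $3T/4$ phases are short. In that case at least $Q$ queries are answered before phase $T$ ends.

A query generated before phase $l$ begins is independent of $e_{li}$. By Chebyshev's inequality, it violates $|e_{li}^Tx|\le\varrho(x)$ with probability at most $1/(d\epsilon^2)$. The probability of any violation among the first $Q$ queries is at most $QTN/(d\epsilon^2)\le1/6$.

With probability at least $1/2$, the claim of Step 4 thus applies to each of the first $Q$ queries. The ideal run then coincides with the true run, and $f(x)\ge-6T$ at all these points. Averaging over the random data gives one fixed $f$ with the stated property. □

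Since $Q$ has order $N^3$, no method can halve the error for all $f$ satisfying (1.2) in $\kappa_*^{\alpha}\,(\ln n\kappa)^{O(1)}$ evaluations with $\alpha<3/4$. The functions constructed here have Lipschitz gradients, but we do not claim that they are twice differentiable.

## 6 Conclusion

With one multiplicative parameter per coordinate, a gradient method can compete with the best diagonal approximation of the Hessian. The price depends on the class of functions, as Table 1 shows.

| Task | Earlier bound | This paper |
|---|---|---|
| Quadratic: find a nearly optimal scaling | $\tilde O(\kappa_*^{3/2})$ [12] | $\tilde O(\sqrt{\kappa_*})$, randomized |
| Quadratic: minimize | $O(\kappa_*\ln\frac1\varepsilon)$, given the diagonal of $H$ [11] | $\tilde O(\sqrt{\kappa_*})+O(\sqrt{\kappa_*}\ln\frac1\varepsilon)$, randomized |
| General: leading term as $\varepsilon\to0$ | $O(\kappa_*\ln\frac1\varepsilon)$ [9] | $O(\sqrt{\kappa_*}\ln\frac1\varepsilon)$, deterministic |
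| General: halve the error in high dimension | $\Omega(\sqrt{\kappa_*})$ [15] | $\Omega(\kappa_*^{3/4})$, also for randomized methods |

Table 1. Numbers of evaluations. The symbol $\tilde O$ hides logarithmic factors, which in this paper include powers of $\ln\kappa$.

The constants in Algorithm 3.1 were chosen to keep the proof short. They are too large for practical use, and we report no numerical experiments. The exact exponent of $\kappa_*$ for general functions in high dimension remains open, as does the question whether randomization is needed for quadratics.
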